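\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{An Order Barrier for Mapped Chebyshev Methods and the Choice of the Map in Spectral Differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arcsine map of Kosloff and Tal-Ezer reduces rounding error in Chebyshev differentiation by making the grid more uniform. We determine how much can be gained if the whole map is optimized, and not only its parameter. If the ratio of the largest to the smallest gap in the grid is asymptotically at most $R$, no choice of maps converges with order greater than $\pi R/2+2$. If the gaps grow from the ends to the middle and $R\geq2$, the highest order is exactly $\lfloor R/2\rfloor+1$, and an explicit polynomial map attains it. We also find the least total error in the $m$-th derivative of waves with wavenumber up to $K$, given $n+1$ function values with errors of size $u$, among maps whose largest gap is asymptotic to $2/n$. If $K/n\to0$ and $P=\log(1/u)/\log(n/K)$ satisfies $\log n\ll P\ll n$, it is asymptotic to $u\,(\pi nP/\kappa)^m\,m!/(2m)!$, where $\kappa$ is an extremal constant between $0.785$ and $0.854$. In this regime the arcsine map misses the optimum by an unbounded factor, whatever its parameter.
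\end{abstract}

\section{Introduction}

Differentiation at the Chebyshev points $\xi_j=\cos(j\pi/n)$, $0\le j\le n$, magnifies errors in the data by a factor of order $n^{2m}$ in the $m$-th derivative, because the points crowd together near $\pm1$. A mapped Chebyshev method spreads them out. It uses an increasing homeomorphism $g$ of $[-1,1]$, which we call a \emph{map} and which may depend on $n$. The function $f$ is sampled at $x_j=g(\xi_j)$ and approximated by $If=q\circ g^{-1}$, where $q$ is the polynomial of degree at most $n$ with $q(\xi_j)=f(x_j)$. The discrete cosine transform remains available for every $g$.

The usual map is that of Kosloff and Tal-Ezer \cite{KT},
\begin{equation}
g(\xi)=\frac{\arcsin\alpha\xi}{\arcsin\alpha},\qquad0<\alpha<1,\label{eq:kt}
\end{equation}
and the usual parameter, for unit roundoff $u$, is
\begin{equation}
\alpha=\sech(L/n),\qquad L=\log(1/u).\label{eq:alpha}
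\end{equation}
Don and Solomonoff \cite{DS} found that this choice lowers the magnification to about $(nL)^m$. Viswanath \cite{V} examined rounding and discretization errors together and argued that (\ref{eq:alpha}) balances them for every $m$. That balance is struck within the family (\ref{eq:kt}). Here we strike it over all maps.

Error estimates for (\ref{eq:kt}) and other given maps are found in \cite{AP,MR,SW}, and it is well known that (\ref{eq:alpha}) gives up geometric convergence \cite{AP,Boyd}. Hale and Trefethen \cite{HT} proposed other maps, among them truncated Taylor series of the arcsine; the idea of a polynomial map is taken from their work. The general lower bounds we know of are the impossibility theorem of Platte, Trefethen, and Kuijlaars \cite{PTK} and its extension by Adcock, Platte, and Shadrin \cite{APS}. They apply to all stable methods, and they allow root-exponential convergence even on equispaced grids. They therefore leave open whether a better map could combine a quasi-uniform grid with spectral accuracy.

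In section 2, we show that no map can. Let $d_j=x_j-x_{j+1}$ be the gaps, $\Delta=\max d_j\geq2/n$ the largest gap, and $\Delta/\min d_j$ the \emph{mesh ratio}. Call the grid \emph{graded} if $d_{j-1}\le d_j$ for $0<j<n/2$ and $d_{j-1}\geq d_j$ for $n/2<j<n$. The Chebyshev grid and the grids of (\ref{eq:kt}) are graded. The \emph{order} of a sequence of maps is the supremum of all $s$ such that $\|f-If\|=O(n^{-s})$ for every entire $f$, where $\|\cdot\|$ is the maximum norm on $[-1,1]$. If the mesh ratio has upper limit $R$, we prove that the order is at most $\pi R/2+2$. For graded grids and $R\geq2$ it is at most $\lfloor R/2\rfloor+1$.

In section 3, we attain the second bound with a slightly modified Fej\'er mean of the Chebyshev series of the arcsine. For comparison, (\ref{eq:alpha}) in double precision gives $R\approx23.4$ and order at most $1$, with an error constant that is tiny by design. The best order on graded grids with that $R$ is $12$. We also treat mesh ratios that grow, with $R\to\infty$ and $R=o(n)$. The least worst-case error for bounded analytic functions is then
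\[
(R/n)^{(\pi\kappa/2+o(1))R}.
\]
The constant $\kappa$ is defined by an extremal problem for entire functions. We have no closed form for it, but we prove $0.785<\kappa<0.854$. For graded grids it is replaced by $1/\pi$.

In section 4, we return to the balance between discretization error and rounding error, for the functions $e^{ikx}$ with $|k|\le K$. Only the rounding of function values is counted. Suppose that $K/n\to0$ and $\log n\ll\log(1/u)/\log(n/K)\ll n$. Among maps with $n\Delta\to2$, the least total error in the $m$-th derivative is then asymptotic to
\[
u\,\frac{m!}{(2m)!}\left(\frac{\pi n\log(1/u)}{\kappa\log(n/K)}\right)^m.
\]
Thus the factor $nL$ per derivative can be divided by the logarithm of the number of points per wavelength, and, apart from a constant, by nothing more. One sequence of maps is optimal for all $m$, so the independence of $m$ argued for in \cite{V} persists when the whole map is optimized.

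\section{Lower bounds for arbitrary maps}

The lower bounds come from one observation. A method of order greater than $p$ must resolve the $p$-th power of its own map. The map can therefore use only the fraction $1/p$ of the available frequencies, and such a map cannot turn quickly at the edges. In this section we make the observation precise, uniformly in $p$ and with no smoothness assumed of $g$.

We use the following facts about an entire function $F$ of exponential type at most $\sigma$, or ``of type $\sigma$'' for short \cite[Chapters 6, 10, 11]{Boas}. We write $z=t+iy$.
\begin{itemize}
\item[(a)] If $|F|\le M$ on $\mathbb R$, then $|F(z)|\le Me^{\sigma|y|}$. If $F$ is also real on $\mathbb R$, then $F'^2+\sigma^2F^2\le\sigma^2M^2$ there.
\item[(b)] Let $F$ be sampled on a two-sided real arithmetic progression with step less than $\pi/\sigma$. If the samples are bounded, $F$ is bounded on $\mathbb R$ (Cartwright). If they are absolutely summable, $F$ is integrable on $\mathbb R$ (Plancherel and P\'olya).
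\item[(c)] If $F$ is integrable on $\mathbb R$, then $s\sum_{j\in\mathbb Z}F(js)=\int_{\mathbb R}F$ for $0<s\le2\pi/\sigma$.
\end{itemize}
The letter $C$ denotes constants that are independent of $n$ and may change from one occurrence to the next.

\subsection{The map near an edge}

Given an integer $p\geq1$, magnify the map near $x=1$ by setting
\begin{equation}
H(t)=\frac{1-g(\cos(pt/n))}{p\Delta}.\label{eq:H}
\end{equation}
The function $H$ is even, vanishes at $0$, and increases on $[0,n\pi/p]$ to its maximum. The grid points correspond to $t_j=j\pi/p$, and
\begin{equation}
p\bigl(H(t_{j+1})-H(t_j)\bigr)=d_j/\Delta\le1.\label{eq:gaps}
\end{equation}
Hence $0\le H(t)\le1+|t|/\pi$ on $\mathbb R$. The accuracy of the method is measured by
\[
E(K)=\sup_{|k|\le K}\|e^{ikx}-Ie^{ikx}\|,\qquad K>0.
\]

\begin{lem}\label{lem:strip}
Suppose that $\eta=K\Delta\le1$, $0<\delta\le1/2$, and $E(K)\le(\delta\eta)^p$. Put $Y=\frac12\log(1/(\delta\eta))$ and $W=(e^{i\eta H}-1)/(i\eta)$. There is an even entire function $V$ with $|V-W|\le\delta^p$ on $\mathbb R$ and
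\[
|V(z)|\le3(1+|z|)e^{|y|}+8\delta^{1/2}e^{4|y|}\qquad\text{for }|y|\le Y/2.
\]
\end{lem}

\begin{proof}
Let $Z=e^{i\eta H}$ and $\epsilon=(\delta\eta)^p=e^{-2pY}$. For $0\le j\le p$, we have $Z^j=e^{ik(1-x)}$ with $k=jK/p$ and $x=g(\cos(pt/n))$. So there is a polynomial $Q_j$ of degree at most $n$ in $\cos(pt/n)$ with $|Q_j-Z^j|\le\epsilon$ on $\mathbb R$. As a function of $t$, it is even, of type $p$, and bounded by $2$ on $\mathbb R$.

We first bound $Q_1$ crudely. Let $B_j$ be the supremum of $|Q_j|$ in the strip $|y|\le Y$. If $2j\le p$, then $Q_j^2-Q_{2j}$ is of type $2p$ and bounded by $4\epsilon$ on $\mathbb R$. By (a) it is bounded by $4$ in the strip, and so $B_j^2\le B_{2j}+4$. If $J$ is the largest power of two not exceeding $p$, then $B_J\le2e^{pY}\le3e^{2JY}$. Descending through $j=J,J/2,\ldots,1$, we get $B_j\le3e^{2jY}$ at each step.

Define
\[
V=\frac{Q_1-1}{i\eta},\qquad U=\frac1{(i\eta)^p}\sum_{j=0}^p\binom pj(-1)^{p-j}Q_j.
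\]
Since $1/\eta\le e^{2Y}$, both $|V|^p$ and $|U|$ are at most $(4e^{4Y})^p$ in the strip. On $\mathbb R$ we have $|V-W|\le\epsilon/\eta\le\delta^p$, as well as
\[
|U-W^p|\le(2\delta)^p,\qquad|V^p-W^p|\le p\,\frac\epsilon\eta\Bigl(\frac3\eta\Bigr)^{p-1}\le(4\delta)^p.
\]
Thus $|V^p-U|$ is at most $(8\delta)^p$ on $\mathbb R$ and at most $(8e^{4Y})^p$ in the strip. The three lines theorem gives
\begin{equation}
|V^p-U|\le\bigl(8\delta^{1/2}e^{4|y|}\bigr)^p\qquad\text{for }|y|\le Y/2.\label{eq:three}
\end{equation}

Because $|W|\le H$, we have $|U(t)|\le(2+|t|)^p\le(3|t+i|)^p$ on $\mathbb R$. By (a), the function $U(z)e^{ipz}/(z+i)^p$ is bounded in the upper half plane, and so it is bounded there by $3^p$. As $U$ is even, $|U(z)|\le(3(1+|z|)e^{|y|})^p$ for all $z$. Adding (\ref{eq:three}) and taking $p$-th roots proves the lemma.
\end{proof}

Call $S$ \emph{admissible} if it is an odd entire function of type $1$ with $0\le S(t)\le1$ for $t>0$. Define
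\begin{equation}
\kappa=\sup\{S'(0):S\text{ admissible}\}.\label{eq:kappa}
\end{equation}
In the next lemma, an admissible function describes how the gaps grow away from the edge.

\begin{lem}\label{lem:limit}
Let $n\to\infty$ along a sequence, with $g$, $K$, and $p$ depending on $n$. Suppose that
\[
p=o(n),\qquad K\Delta\to0,\qquad E(K)^{1/p}=o(K\Delta).
\]
Along a subsequence, $H$ converges locally uniformly on $\mathbb R$ to an even entire function $G$ of type $1$. If in addition $p\to\infty$, then for each fixed real $\tau$,
\begin{equation}
1-g(\cos(\tau/n))=\frac{\Delta}{2\pi p}\bigl(\kappa_0\tau^2+o(1)\bigr),\label{eq:edge}
\end{equation}
where $\kappa_0=\pi G''(0)$ satisfies $0\le\kappa_0\le\kappa$, and $\kappa_0\le1/\pi$ if the grids are graded.
\end{lem}

\begin{proof}
Lemma \ref{lem:strip} applies with $\delta\to0$, $\eta\to0$, and $Y\to\infty$. By Montel's theorem, a subsequence of the functions $V$ converges locally uniformly in $\mathbb C$ to an even entire $G$ with $|G(z)|\le3(1+|z|)e^{|y|}$. The even functions $\tilde H=\log(1+i\eta V)/(i\eta)$ are eventually analytic on any given disc, and they too converge to $G$. On any bounded real interval we eventually have $H=\log(1+i\eta W)/(i\eta)$ and $|\tilde H-H|\le2\delta^p$. So $H\to G$.

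Now let $p\to\infty$. Since $\delta^p=o(p^{-2})$, Taylor expansion of $\tilde H$ gives $H(\tau/p)=G''(0)\tau^2/(2p^2)+o(p^{-2})$, which is (\ref{eq:edge}). By (\ref{eq:gaps}),
\[
0\le H(t')-H(t)\le(t'-t)/\pi+2/p\qquad\text{for }0\le t\le t'\le n\pi/p.
\]
Therefore $S=\pi G'$ is admissible, and $0\le\kappa_0\le\kappa$.

If the grids are graded, the piecewise linear interpolant of $H$ at the points $t_j$ is convex on $[0,n\pi/(2p)]$ and within $1/p$ of $H$. So $S'\geq0$ on $\mathbb R$ and $\int S'\le2$. Fact (c) with $s=2\pi$ gives $2\pi S'(0)\le2$.
\end{proof}

The last step is the classical extremal property of Fej\'er's kernel
\[
w(t)=\Bigl(\frac{\sin(t/2)}{t/2}\Bigr)^2,
\]
which is of type $1$. Problem (\ref{eq:kappa}) is related to the approximation of $\operatorname{sgn}t$ by entire functions, studied by Eremenko and Yuditskii \cite{EY}. The following bounds suffice here.

\begin{lem}
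With $J_0$ the Bessel function, $0.785<\pi/4\le\kappa\le1/(2J_0(1)^2)<0.854$.
\end{lem}

\begin{proof}
The successive maxima of $xJ_0(x)^2$ on $x>0$ increase to $2/\pi$ \cite[\S7.31]{Sz}. So $S_0(t)=\frac\pi4tJ_0(t/2)^2$ is admissible, which gives the lower bound. All its maxima on $t>0$ are at least $\mu=S_0(2)=\frac\pi2J_0(1)^2$.

Suppose that an admissible $S$ has $S'(0)>\pi/(4\mu)$. Replacing $S$ by $S((1-\epsilon)t)w(\epsilon t)$ with $\epsilon$ small, we may assume that $S(t)\to0$ as $t\to\infty$. Choose $\lambda\in(0,\mu)$ with $\lambda S'(0)=\pi/4$. The odd function $F=S_0-\lambda S$ has a zero of order at least three at the origin. On $t>0$, it is positive at the maxima of $S_0$ and nonpositive at the zeros of $S_0$. So it has two zeros, counted with multiplicity, between consecutive maxima. Since $S_0(t)=\cos^2(t/2-\pi/4)+o(1)$, these pairs lie at $2\pi(l+3/4)+o(1)$, $l=0,1,\ldots$.

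Let $\nu(s)$ count the zeros of $F$ in $|z|\le s$. The zeros just found, their negatives, and Stirling's formula give
\[
\int_1^X\frac{\nu(s)}s\,ds\geq3\log X+4\Bigl(\frac X{2\pi}-\frac14\log X\Bigr)-o(\log X)=\frac{2X}\pi+(2-o(1))\log X.
\]
But $|F(z)|\le2e^{|y|}$, so Jensen's formula bounds the integral by $2X/\pi+O(1)$. This is a contradiction.
\end{proof}

\subsection{The order barrier}

\begin{thm}\label{thm:barrier}
Suppose that the mesh ratios of a sequence of maps have upper limit $R<\infty$. Then its order is at most $\pi R/2+2$. If the grids are graded, its order is at most $\max(2,\lfloor R/2\rfloor+1)$.
\end{thm}

\begin{proof}
Let the order exceed an integer $p\geq2$. It is enough to show that $p<\pi R/2+1$, and that $p\le R/2$ for graded grids.

Apply the uniform boundedness principle on the Banach space of functions of type $1$ that are bounded on $\mathbb R$. It gives $E(1)=O(n^{-s})$ for some $s>p$. Since $2\le n\Delta\le2R+o(1)$, Lemma \ref{lem:limit} applies with $K=1$ and $p$ fixed. Put $v=\pi/(2p)$ and
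\[
D_1(t)=p\bigl(G(t+v)-G(t-v)\bigr).
\]
This function is odd, real on $\mathbb R$, and of type $1$. By (\ref{eq:gaps}), $D_1((2j+1)v)=\lim d_j/\Delta$ lies in $[1/R,1]$ for each $j\geq0$.

As $2v<\pi$, fact (b) shows that $M=\sup_{\mathbb R}|D_1|$ is finite. By (a), $\arcsin(D_1/M)$ has Lipschitz constant at most $1$. Every real number is within $v$ of an odd multiple of $v$, so $M\cos v\le1$. Also $D_1(0)=0$, so $1/R\le D_1(v)\le M\sin v$. Therefore
\[
R\geq\cot v\geq\frac1v-\frac v2\geq\frac{2p}\pi-\frac\pi8,
\]
which implies $p<\pi R/2+1$.

For graded grids, let $D_2(t)=D_1(t+v)-D_1(t-v)$. The numbers $D_2(j\pi/p)$, $j\in\mathbb Z$, are nonnegative, and their sum telescopes to at most $2$. By (b), $D_2$ is integrable. Using (c) twice,
\[
2\pi D_2(0)\le2\pi\sum_jD_2(2\pi j)=\int_{\mathbb R}D_2=\frac\pi p\sum_jD_2(j\pi/p)\le\frac{2\pi}p.
\]
Since $D_2(0)=2D_1(v)\geq2/R$, we get $p\le R/2$.
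\end{proof}

The Lebesgue constant of $I$ is $O(\log n)$ for every map. So the order cannot be raised by using least squares, or any other approximation from the same space, in place of interpolation.

The arcsine map is far from the barrier. Its gaps satisfy $n\Delta\le\pi\alpha/\arcsin\alpha\le\pi$, and
\[
1-g(\cos\theta)=\frac{\arccos(\alpha\cos\theta)-\arccos\alpha}{\arcsin\alpha}.
\]
If $\alpha=\sech(\lambda/n)$, $p=o(n)$, and $\lambda/p\to\ell<\infty$, it follows that $n\Delta\to2$ and
\begin{equation}
H(t)\to\frac{\sqrt{t^2+\ell^2}-\ell}\pi.\label{eq:ktlimit}
\end{equation}
The limit is not entire. By Lemma \ref{lem:limit} with $p=1$, the choice (\ref{eq:alpha}) with fixed $u$ has order at most $1$. Its mesh ratio tends to $\pi/(\sqrt{\pi^2+L^2}-L)$, which is about $23.4$ for $u=2^{-53}$.

\section{Discretization error of polynomial maps}

In this section we construct maps that attain the lower bounds, first for bounded mesh ratio on graded grids and then for growing mesh ratio. All of them are odd polynomials. We write
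\[
\varphi(\theta)=g'(\cos\theta)\sin\theta,
\]
so that $d_j$ is the integral of $\varphi$ over $[j\pi/n,(j+1)\pi/n]$. A primed sum runs over odd $j$ with $0<j<N$, and $T_j$ is the Chebyshev polynomial.

Let $F_N(\theta)=\sin^2(N\theta/2)/(N\sin^2(\theta/2))$ be the periodic Fej\'er kernel. For even $N$,
\begin{equation}
\Psi(\theta):=4\sideset{}{'}\sum_j\Bigl(1-\frac jN\Bigr)\cos j\theta=F_N(\theta)-F_N(\pi-\theta)=\frac{4\sin^2(N\theta/2)\cos\theta}{N\sin^2\theta}.\label{eq:psi}
\end{equation}
For even $N$ with $2\le N\le n$, define
\begin{equation}
g(\xi)=c\sideset{}{'}\sum_j\Bigl(1-\frac jN\Bigr)\frac{T_j(\xi)}{\sin^2(j\pi/2n)},\label{eq:fejer}
\end{equation}
with $c$ fixed by $g(1)=1$. The Chebyshev series of $\arcsin\xi$ is $\frac4\pi\sum_{j\text{ odd}}T_j(\xi)/j^2$. Up to scaling, (\ref{eq:fejer}) is its Fej\'er mean with $j^2$ replaced by the symbol of the second difference.

\begin{lem}\label{lem:fejer}
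The polynomial (\ref{eq:fejer}) has $g'>0$ on $[-1,1]$. Its grid is graded, with mesh ratio at most $2n/N$. Moreover $2\le n\Delta\le cn^2\le\pi^2/(4\sigma_N)$, where $\sigma_N=\sum'(1-j/N)j^{-2}$. In particular $n\Delta\to2$ as $N\to\infty$.
\end{lem}

\begin{proof}
We have $\varphi=\sum'\gamma_j\sin j\theta$ with $\gamma_j=cj(1-j/N)/\sin^2(j\pi/2n)$. This expression decreases strictly in $j$. For $j\le N/2$ the reason is that $v/\sin^2v$ decreases on $(0,\pi/4]$, and for $j\geq N/2$ it is that $j(1-j/N)$ decreases. The partial sums $\sin\theta+\sin3\theta+\cdots+\sin(2l-1)\theta=\sin^2l\theta/\sin\theta$ are nonnegative on $(0,\pi)$. Summation by parts bounds $\varphi$ below by a positive multiple of $\sin\theta$, so $g'>0$.

Extend $x_l=g(\cos(l\pi/n))$ and $d_l$ to all integers $l$, so that $d_{-l-1}=-d_l$. Taking second differences in (\ref{eq:fejer}) gives $d_l-d_{l-1}=c\Psi(l\pi/n)$. By (\ref{eq:psi}), the grid is graded and its smallest gap is $d_0=cN/2$. For $0\le l<n/2$,
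\[
2d_l=c\sum_{|i|\le l}\Psi(i\pi/n)\le c\sum_{i=0}^{2n-1}F_N(i\pi/n)=2cn.
\]
The grid is symmetric, so $\Delta\le cn$. Finally, $g(1)=1$ and $\sin v\le v$ give $1/c\geq4n^2\sigma_N/\pi^2$, and $\sigma_N\to\pi^2/8$.
\end{proof}

\begin{thm}\label{thm:order}
Fix an integer $p\geq1$, and for large $n$ let $N$ be the largest even integer not exceeding $(1-1/\log n)\,n/p$. The maps (\ref{eq:fejer}) have mesh ratio at most $2p+o(1)$, and
\[
\|f-If\|=O\bigl(n^{-p-1}(\log n)^{p+3}\bigr)\qquad\text{for every }f\in C^{p+1}[-1,1].
\]
Consequently, for $R\geq2$, the highest order on graded grids whose mesh ratios have upper limit at most $R$ is exactly $\lfloor R/2\rfloor+1$.
\end{thm}

\begin{proof}
Put $\epsilon=1/\log n$ and $h(\theta)=g(\cos\theta)$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\Gamma$ be the function on $\mathbb R$ with Fourier transform $\chi((n-|\omega|)/(\epsilon n))$. Integration by parts gives $|\Gamma(s)|\le Cn(1+\epsilon n|s|)^{-p-3}$. Convolution with $\Gamma$ sends $f\circ h$ to a cosine polynomial of degree at most $n$, and it reproduces trigonometric polynomials of degree at most $(1-\epsilon)n$.

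Fix $\theta$ and expand $f$ to degree $p$ about $h(\theta)$. The Taylor polynomial composed with $h$ has degree at most $pN$, so it is reproduced. Also $|h(\theta-s)-h(\theta)|\le\Delta(2+n|s|/\pi)\le C(1/n+|s|)$. Therefore
\[
|\Gamma*(f\circ h)(\theta)-f(h(\theta))|\le C\int_{\mathbb R}|\Gamma(s)|\,(1/n+|s|)^{p+1}ds\le Cn(\epsilon n)^{-p-2}.
\]
Multiplying by the Lebesgue constant gives the error bound. The other statements follow from Lemma \ref{lem:fejer} and Theorem \ref{thm:barrier}, with $p=\lfloor R/2\rfloor$.
\end{proof}

For grids that are not graded, Theorems \ref{thm:barrier} and \ref{thm:order} determine the best order only within a factor of $\pi$. When the mesh ratio grows, the following maps give matching constants with or without grading.

\begin{lem}\label{lem:maps}
Fix $0<a<\kappa$. There are constants $b,b'>0$ and, for each large $N$, an odd polynomial map of degree at most $N$ such that $M=\max|\varphi|\to2/\pi$ as $N\to\infty$ and
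\begin{equation}
\varphi(\theta)\geq\frac{2a}\pi N\theta\quad\text{on }[0,b/N],\qquad\varphi(\theta)\geq b'\quad\text{on }[b/N,\pi/2].\label{eq:phi}
\end{equation}
If $a<1/\pi$, the maps may be chosen so that their grids are graded for every $n$.
\end{lem}

\begin{proof}
We construct a polynomial $\Phi$ of degree at most $N$ in the odd harmonics $\sin j\theta$. It will satisfy $\max|\Phi|\le1+o(1)$, $\Phi\to1$ pointwise on $(0,\pi)$, and $\Phi'(0)\geq a'N$ for a fixed $a'>a$. Fix $0<b<a'-a$. Bernstein's inequality gives $|\Phi''|\le2N^2$, and hence $\Phi(\theta)\geq(a'-b)N\theta$ on $[0,b/N]$. If $\Phi$ is also bounded away from zero on $[b/N,\pi/2]$, then $\varphi=2\Phi/\int_0^\pi\Phi$ defines the required map.

For $a<1/\pi$ we may assume $N$ even. Take $\Phi=\frac4\pi\sum'(1-j/N)j^{-1}\sin j\theta$, the Fej\'er mean of the square wave. Then $\Phi'=\Psi/\pi$, so $\Phi'(0)=N/\pi$ and $\Phi$ increases on $[0,\pi/2]$. All the requirements follow, and the grids are graded.

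In general, take an admissible $S$ with $S'(0)>a$. The function $S_F(t)=\frac1\pi\int_0^tw$ is admissible and increases to $1$. For small $\epsilon>0$, put
\[
S_1(t)=(1-\epsilon)w(\epsilon t)S(t)+\bigl(1-(1-\epsilon)w(\epsilon t)\bigr)S_F(t).
\]
This function is odd and of type $1+\epsilon$. It satisfies $\epsilon S_F\le S_1\le1$ for $t>0$, $S_1(t)\to1$ as $t\to\infty$, and $S_1'(0)\geq(1-\epsilon)S'(0)$.

Let $\Phi$ be the Fourier partial sum of degree $N$ of $S_1(N\sin\theta/(1+2\epsilon))$. Fix $y>0$ with $(1+\epsilon)\sinh y<(1+2\epsilon)y$. By (a), the $j$-th Fourier coefficient is at most $\exp\bigl(N\frac{1+\epsilon}{1+2\epsilon}\sinh y-|j|y\bigr)$. So truncation changes the function and its derivative by amounts exponentially small in $N$. The requirements follow once $(1-\epsilon)S'(0)/(1+2\epsilon)>a$.
\end{proof}

Let $N\to\infty$ and $n/N\to\infty$. Then $n\Delta\le\pi M\to2$. By (\ref{eq:phi}), eventually $\varphi(\theta)\geq\frac{2a}\pi N\min(\theta,\pi-\theta,\pi/n)$ on $[0,\pi]$. Every gap is then at least $\pi aN/n^2$, and
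\begin{equation}
\text{mesh ratio}\le(1+o(1))\frac{2n}{\pi aN}.\label{eq:ratio}
\end{equation}

To bound the error we use a standard estimate \cite[Chapter 8]{ATAP}. If $f(g(\cos\theta))$ is analytic and bounded by $B$ for $|\Imag\theta|<y$, then the Chebyshev coefficients $c_j$ of $f\circ g$ and the interpolation error satisfy
\begin{equation}
|c_j|\le2Be^{-jy},\qquad\|f-If\|\le4Be^{-ny}/y.\label{eq:cheb}
\end{equation}
Fact (a), applied to $\varphi$, gives for real $\theta$
\begin{equation}
|g(\cos(\theta+iy))-g(\cos\theta)|\le M(e^{N|y|}-1)/N.\label{eq:growth}
\end{equation}
Suppose that $f=e^{ikx}$, $|k|\le K$, and $r=MK/n<1$. We may then take
\begin{equation}
y=\frac{\log(1/r)}N,\qquad Be^{-ny}=(re^{1-r})^{n/N}.\label{eq:waves}
\end{equation}
Here $re^{1-r}<1$ and $M\to2/\pi$. So the error bound decays geometrically in $n/N$ at any fixed number of points per wavelength greater than two.

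\begin{thm}\label{thm:analytic}
Let $\Omega\subset\mathbb C$ be a bounded open set containing $[-1,1]$. Let $E_\Omega$ be the supremum of $\|f-If\|$ over all $f$ analytic and bounded by $1$ in $\Omega$. Suppose that $R\to\infty$ and $R=o(n)$. The infimum of $E_\Omega$ over maps with mesh ratio at most $R$ is
\[
(R/n)^{(\pi\kappa/2+o(1))R}.
\]
If the grids must also be graded, it is $(R/n)^{(1/2+o(1))R}$.
\end{thm}

\begin{proof}
Suppose that $E_\Omega\le(R/n)^{sR}$ along a subsequence, with $s>\pi\kappa/2$. Choose $s'$ with $\pi\kappa/2<s'<s$, and put $p=\lceil s'R\rceil$ and $K=p/(n\Delta)\le p$. Then $E(K)\le e^{Cp}E_\Omega$, so
\[
E(K)^{1/p}\le C(R/n)^{s/s'-o(1)}=o(p/n)=o(K\Delta).
\]
Lemma \ref{lem:limit} with $\tau=\pi$ gives $d_0\le(\pi\kappa/2+o(1))\Delta/p<\Delta/R$ along a further subsequence. This contradicts the bound on the mesh ratio.

For the upper bound, fix $0<a''<a<\kappa$ and use Lemma \ref{lem:maps} with $N=\lceil2n/(\pi a''R)\rceil$. By (\ref{eq:ratio}), the mesh ratio is eventually at most $R$. Let $\Omega$ contain the $\rho$-neighborhood of $[-1,1]$, and define $y$ by $e^{Ny}=\rho N$. Since $M\le1$ eventually, (\ref{eq:growth}) allows $B=1$ in (\ref{eq:cheb}). Hence
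\[
E_\Omega\le4N(\rho N)^{-n/N}=(R/n)^{(\pi a''/2+o(1))R},
\]
and $a''$ may be arbitrarily close to $\kappa$. For graded grids, replace $\kappa$ by $1/\pi$ throughout.
\end{proof}

\section{Choice of the map}

We now include rounding error. Fix $m\geq1$, and assume that the maps are $C^m$ diffeomorphisms. The discretization error and the magnification of errors in the data are
\[
\mathcal D=\sup_{|k|\le K}\|(e^{ikx}-Ie^{ikx})^{(m)}\|,\qquad\Lambda=\sup_{|v_j|\le1}\|(Iv)^{(m)}\|,
\]
where $Iv$ is the mapped interpolant of $v_0,\ldots,v_n$. The total error $\mathcal T$ is the supremum of $\|(e^{ikx}-Iv)^{(m)}\|$ over $|k|\le K$ and over data with $|v_j-e^{ikx_j}|\le u$. By linearity,
\[
\max(\mathcal D,u\Lambda)\le\mathcal T\le\mathcal D+u\Lambda.
\]
The arithmetic that follows the sampling is taken to be exact. The further errors made in computing and applying differentiation weights are bounded in \cite{V} and are not part of $\mathcal T$.

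We need the inequality of Duffin and Schaeffer \cite{DuS}. If $q$ has degree at most $n$ and $|q(\xi_j)|\le1$ for all $j$, then
\begin{equation}
\|q^{(l)}\|\le T_n^{(l)}(1)\le\frac{l!}{(2l)!}(2n^2)^l\qquad\text{for }l\geq1.\label{eq:ds}
\end{equation}

\begin{lem}\label{lem:round}
For the maps of Lemma \ref{lem:maps}, every polynomial $q$ of degree at most $j$, where $j\geq N$, satisfies $\|(q\circ g^{-1})^{(m)}\|\le Cj^{2m}\|q\|$. If $N\to\infty$ and $n/(N\log n)\to\infty$, then
\[
\Lambda\le(1+o(1))\frac{m!}{(2m)!}\Bigl(\frac{\pi n^2}{aN}\Bigr)^m.
\]
\end{lem}

\begin{proof}
By symmetry, consider $x=g(\cos\theta)$ with $0\le\theta\le\pi/2$. For $\theta\geq b/N$, write $d/dx=-\varphi^{-1}d/d\theta$. By (\ref{eq:phi}) and Bernstein's inequality, the $l$-th derivative of $1/\varphi$ is $O(N^l)$ there. Bernstein's inequality for $q(\cos\theta)$ then gives $|(q\circ g^{-1})^{(m)}|\le Cj^m\|q\|$. For the interpolant of data bounded by $1$, this is $O(n^m\log n)=o((n^2/N)^m)$.

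For $\theta\le b/N$, write $d/dx=g'(\xi)^{-1}d/d\xi$ and note that $g'(\xi)\geq2aN/\pi$. From $|\varphi'|\le MN$ we get $\|g'\|\le CN$, and Markov's inequality gives $\|g^{(l+1)}\|\le CN^{2l+1}$. So the $l$-th derivative of $1/g'$ is $O(N^{2l-1})$ in this region, and
\[
(q\circ g^{-1})^{(m)}(x)=\frac{q^{(m)}(\xi)}{g'(\xi)^m}+\sum_{l=1}^{m-1}O(N^{m-2l})\,q^{(l)}(\xi).
\]
Markov's inequality for $q$ gives the first claim. The second follows from (\ref{eq:ds}), because the terms with $l<m$ are $O\bigl((n^2/N)^m(N/n)^2\bigr)$.
\end{proof}

\begin{thm}\label{thm:total}
Let $u$ and $K>0$ depend on $n$ in such a way that $K/n\to0$ and
\[
P=\frac{\log(1/u)}{\log(n/K)}\to\infty,\qquad P=o(n).
\]
For each fixed $m\geq1$, every sequence of maps with $n\Delta$ bounded satisfies
\begin{equation}
\mathcal T\geq(1-o(1))\,u\,\frac{m!}{(2m)!}\Bigl(\frac{2\pi P}{\kappa\Delta}\Bigr)^m.\label{eq:total}
\end{equation}
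If also $P/\log n\to\infty$, there is one sequence of polynomial maps with $n\Delta\to2$ that gives asymptotic equality for every fixed $m$. For graded grids, both statements hold with $1/\pi$ in place of $\kappa$.
\end{thm}

\begin{proof}
If (\ref{eq:total}) fails, it fails by a fixed factor along a subsequence, and there $\mathcal T\le Cu(nP)^m$. The interpolation error vanishes on the grid. The remainder formula for interpolation at $m$ neighboring grid points therefore gives
\[
E(K)\le(m\Delta)^m\mathcal D\le CuP^m=CP^m(K/n)^P.
\]
Fix $0<\epsilon<1$ and put $p=\lfloor(1-\epsilon)P\rfloor$. Then $E(K)^{1/p}\le C(K/n)^{1/(1-\epsilon)}=o(K\Delta)$. By Lemma \ref{lem:limit}, along a further subsequence,
\[
\zeta(\tau):=\frac{2\pi p}\Delta\bigl(1-g(\cos(\tau/n))\bigr)\to\kappa_0\tau^2.
\]

The interpolant of the data $(-1)^j$ takes the value $\cos\tau$ at $x=g(\cos(\tau/n))$. Its $m$-th divided differences are at most $\Lambda/m!$ in magnitude. For fixed $0\le\tau_0<\cdots<\tau_m$, this says
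\begin{equation}
\Lambda\geq m!\Bigl(\frac{2\pi p}\Delta\Bigr)^m\Biggl|\sum_{j=0}^m\frac{\cos\tau_j}{\prod_{l\neq j}(\zeta(\tau_j)-\zeta(\tau_l))}\Biggr|.\label{eq:dd}
\end{equation}
If $\kappa_0=0$, take $\tau_j=j\pi$. The terms then have one sign and tend to infinity in magnitude, contrary to $\Lambda\le C(nP)^m$. So $\kappa_0>0$, and the sum converges to $\kappa_0^{-m}$ times the divided difference of $\cos\sqrt z$ at $\tau_0^2,\ldots,\tau_m^2$. That divided difference tends to $(-1)^m/(2m)!$ as $\tau_m\to0$. Since $\kappa_0\le\kappa$ and $\epsilon$ is arbitrary, (\ref{eq:total}) cannot fail by a fixed factor.

For the upper bound, fix $0<a<\kappa$ and $\epsilon>0$, and use Lemma \ref{lem:maps} with $N=\lfloor n/((1+\epsilon)P)\rfloor$. For large $n$ we have $M\le1$, and $y\geq1/n$ in (\ref{eq:waves}). By (\ref{eq:cheb}), the Chebyshev coefficients of $e^{ikg}$ satisfy
\[
|c_j|\le2(eK/n)^{(1+\epsilon)P}e^{-(j-n)/n}\qquad\text{for }j>n.
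\]
Interpolation replaces each $T_j$ with $j>n$ by a Chebyshev polynomial of degree at most $n$. The first part of Lemma \ref{lem:round} gives
\[
\mathcal D\le C\sup_{|k|\le K}\sum_{j>n}j^{2m}|c_j|\le Cn^{2m+1}\bigl(e^{1+\epsilon}(K/n)^\epsilon\bigr)^Pu=o(u),
\]
because $P/\log n\to\infty$. The second part gives
\[
\mathcal T\le(1+o(1))\,u\,\frac{m!}{(2m)!}\Bigl(\frac{(1+\epsilon)\pi nP}a\Bigr)^m.
\]
The maps do not depend on $m$. Letting $a\to\kappa$ and $\epsilon\to0$ slowly enough with $n$ produces one sequence that serves for all $m$. The graded case is the same, with $1/\pi$ for $\kappa$.
\end{proof}

For the choice (\ref{eq:alpha}) with $L\to\infty$ and $L=o(n)$, we have $1-g(\cos(\tau/n))\sim\tau^2/(\pi nL)$. The argument of (\ref{eq:dd}) then gives $\Lambda\geq(1-o(1))(\pi nL)^m\,m!/(2m)!$. Its rounding error alone thus exceeds the bound (\ref{eq:total}) by a factor of at least $(1-o(1))(\kappa\log(n/K))^m$. The next theorem shows that no other balancing equation for $\alpha$ removes the loss.

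\begin{thm}
Suppose that $K/n\to0$, $P\to\infty$, and $P=o(n)$. For the maps (\ref{eq:kt}) with any sequence of parameters $\alpha\in(0,1)$, we have $\mathcal T/(u(nP)^m)\to\infty$.
\end{thm}

\begin{proof}
Suppose that the ratio is bounded along a subsequence. Since $n\Delta\le\pi$, the previous proof applies with $p=\lfloor P/2\rfloor$ and yields an entire limit $G$ with $G''(0)>0$. Write $\alpha=\sech(\lambda/n)$ and pass to a subsequence on which $\lambda/p\to\ell\in[0,\infty]$. A finite $\ell$ is excluded by (\ref{eq:ktlimit}). If $\ell=\infty$, then $g'\le\coth(\lambda/n)\le1+n/\lambda$ gives $H(t)\le(p/n+p/\lambda)t^2/4\to0$. So $G=0$, which is also a contradiction.
\end{proof}

These theorems require $u\to0$, but a modest gain is visible in double precision. Take $n=1000$, $K=2\pi$, and the map (\ref{eq:fejer}) with $N=200$. Here $\sigma_N>1.2$, and $(v/\sin v)^2<1.034$ for $0<v\le\pi/10$. For $|\Imag\theta|\le1/20$, Lemma \ref{lem:fejer} gives
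\[
|\Imag g(\cos\theta)|\le0.87\sideset{}{'}\sum_j\Bigl(1-\frac j{200}\Bigr)\frac{\sinh(j/20)}{j^2}<1.2,
\]
since the first two terms of the sum total less than $0.07$ and each of the other $98$ is less than $0.013$. By (\ref{eq:cheb}), $E(2\pi)\le80e^{2.4\pi-50}<2^{-53}$. The mesh ratio is at most $10$, against about $23$ for (\ref{eq:alpha}).

By (\ref{eq:ds}), the first derivative at $x=1$ magnifies errors in the data by exactly $n^2/g'(1)$ in the worst case. The polynomial map has $g'(1)\geq cn^2N/\pi^2>40$, while (\ref{eq:alpha}) gives $g'(1)<18$. The magnification at the edge is therefore more than halved, and the interpolation error stays below the unit roundoff.

\end{document}
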